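\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\pf}[1]{\vspace{.6cm}\noindent{\bf Proof of #1}\par\vspace{.3cm}}

\title{Unrestricted maximum likelihood in regression models for parallel and series systems with a random number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study maximum likelihood estimation in the extended Weibull power series (EWPS) regression models of Morais and Ferrari (2014). Their theorem provides a consistent and asymptotically normal root of the likelihood equations, assuming that the information matrix is positive definite. We first remove this assumption and find the limit law for every power series and every parameter value. We then consider the maximizer of the likelihood over the whole parameter space. For the logarithmic link and a class of power series that contains all six models of Morais and Ferrari, we give a necessary and sufficient condition for its consistency. It fails exactly when the responses are Weibull and the number of components can concentrate around its mean at the upper end of the parameter space, as in the Poisson and binomial models. In that case the estimator escapes to the end of the parameter space with limiting probability $1/4$, and the likelihood ratio statistic for the Weibull hypothesis has an explicit limit law that is not chi-squared. A fixed penalty restores the usual behavior. An example shows that some restriction on the power series is unavoidable.
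\end{abstract}

\section{Introduction}

The failure of a unit in a reliability study is often attributed to the first or the last failure among an unobserved number of components. When this number is treated as random, the lifetime distribution acquires an extra parameter, and a natural first question is whether that parameter is needed. The question is usually answered by maximizing the likelihood and comparing the result with the fit of a single component. For Weibull components there is a difficulty. A series system with a fixed number of components again has a Weibull lifetime, so a system with one component is hard to distinguish from a larger system whose size is nearly constant.

Marshall and Olkin (1997) and Kus (2007) used geometric and Poisson numbers of components, respectively. Morais and Barreto-Souza (2011) combined Weibull components with a general power series law, and Silva et al.\ (2013) allowed other component distributions. Barreto-Souza and Simas (2013) studied a version of the Poisson construction whose parameter ranges over the real line. Large-sample inference in this literature relies on the classical theory for regular models.

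The closest earlier result is Proposition 4.2 of Morais and Ferrari (2014), who introduced the extended Weibull power series (EWPS) regression models. It states that the likelihood equations have a consistent and asymptotically normal root, provided that the power series is not odd, the covariates are bounded and of full rank, and the limiting information matrix is positive definite. The last condition is assumed rather than verified. Moreover, the root need not be the point of largest likelihood, which is the estimate sought in applications. We know of no later result that settles the behavior of that estimate for these models.

In this paper we improve that proposition in two steps. Proposition \ref{local} removes the assumptions on the power series and on the information matrix. Proposition \ref{global}, our main result, concerns the unrestricted maximizer under the logarithmic link. For a class of power series that includes all those listed by Morais and Ferrari, it determines exactly when this estimator is consistent, and it describes what happens when it is not. In particular, the estimator is inconsistent at the Weibull law in the Poisson and binomial models, and the usual $\chi^2_1$ test of the Weibull hypothesis then rejects too often.

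Several of our tools have well-known origins. Proving consistency by compactification goes back to Wald (1949) and Kiefer and Wolfowitz (1956), and Cheng and Iles (1990) discussed models that arise as limits at infinite parameter values. The use of a finite mean to identify a mixed Weibull law follows Heckman and Singer (1984). One of our scores is the heterogeneity score of Lancaster (1985). Likelihood ratios at boundary points were treated by Chernoff (1954) and Self and Liang (1987), at points of singular information by Rotnitzky et al.\ (2000), and at self-intersections of a submodel of a regular model by Drton (2009). Battey et al.\ (2024) studied a mixture weight whose score has infinite variance. The geometry here resembles that in Drton's work. However, one of the two branches is reached only at an open end of the parameter space and may have infinite information, so we derive the required expansions directly.

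The text proceeds as follows. Section 2 recalls the model. Section 3 describes the limits of the EWPS distributions at the ends of the parameter space. Section 4 contains the results on estimation and testing, and Section 5 applies them to particular models. Section 6 discusses larger classes of models, and Section 7 concludes. The longer proofs are collected in the Appendix.

\section{Brief review of EWPS regression models}

Let $C(\theta)=\sum_{j\ge1}a_j\theta^j$ have coefficients $a_j\ge0$, with $a_1>0$, and radius of convergence $s\in(0,\infty]$. We exclude linear $C$, for which the model does not depend on $\theta$, and put
$$d=\min\{j\ge1:a_{j+1}>0\}.$$
Let $s^*$ be the largest zero of $C'$ in $(-s,0)$, or $-s$ if there is none. The range of $\theta$ is $I=(s^*,s)$. If $C$ is odd, $\theta$ and $-\theta$ give the same law, and we take $I=[0,s)$ instead. Write $G_\theta(u)=C(\theta u)/C(\theta)$ and $G_0(u)=u$. The derivative $G_\theta'(u)$ is positive and analytic in $(\theta,u)$ on a neighborhood of $I\times[0,1]$.

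The ${\rm EWPS}(\lambda,\alpha,\theta;C)$ law has survival function $G_\theta(\exp\{-(y/\lambda)^\alpha\})$, $y>0$. If $Y$ has this law, then $T=\alpha\log(Y/\lambda)$ has density
\begin{equation}\label{dens}
p_\theta(t)=g(t)\,G_\theta'(e^{-w}),\qquad g(t)=we^{-w},\qquad w=e^t.
\end{equation}
We keep the abbreviation $w=e^t$ throughout. The value $\theta=0$ gives the Weibull law. For $\theta>0$, $Y$ is the lifetime of a series system with $N$ components, where $P(N=j)=a_j\theta^j/C(\theta)$, and $p_\theta(t)=E\,g(t+\log N)$.

In the regression model, $Y_1,\ldots,Y_n$ are independent, $Y_i\sim{\rm EWPS}(\lambda_i,\alpha,\theta;C)$, and $h(\lambda_i)=x_i^\top\beta$ for fixed $x_i\in\R^k$. The link $h:(0,\infty)\to\R$ is a three times differentiable bijection with nonvanishing derivative. We write $\Lambda=\log h^{-1}$, $\phi=(\beta,\alpha)$ and $\Theta=(\phi,\theta)$. The parameter space is $\Omega=\R^k\times(0,\infty)\times I$, and the true value is $\Theta_0=(\phi_0,\theta_0)$. Apart from a constant, the log-likelihood is
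$$\ell(\Theta)=\sum_{i=1}^n\{\log\alpha+\log p_\theta(T_i(\phi))\},\qquad T_i(\phi)=\alpha\{\log Y_i-\Lambda(x_i^\top\beta)\}.$$
The variables $T_i=T_i(\phi_0)$ are independent with common density $p=p_{\theta_0}$. We call the model \emph{log-linear} if $h=\log$ and $x_{i1}=1$ for all $i$. Our only assumption on the covariates is the following.
\begin{enumerate}
\item[D -] The $x_i$ are bounded, and the smallest eigenvalue of $n^{-1}\sum_{i\le n}x_ix_i^\top$ has a positive lower limit.
\end{enumerate}
The letter $K$ denotes a finite positive constant that may change from line to line.

\section{The EWPS distributions at the ends of the parameter space}

Two densities $f_1$ and $f_2$ are of the same \emph{type} if $f_1(t)=cf_2(ct-b)$ almost everywhere, for some $c>0$ and $b\in\R$. In a log-linear model the intercept and $\alpha$ absorb such changes. We therefore need to know which types can be approached as $\theta$ leaves every compact subset of $I$. We begin by extending the identifiability result of Morais and Ferrari (2014, Proposition 3.4) to finite endpoints.

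\begin{lemma}\label{ident}
Let $\theta_0\in I$. Let $\theta$ be a point of $I$, or a finite endpoint of $I$ at which $C$ has a finite limit. If $p_{\theta_0}(t)=cp_\theta(ct-b)$ almost everywhere, with $c>0$, then $c=1$, $b=0$ and $\theta=\theta_0$.
\end{lemma}
\begin{proof}
We have $G_{\theta_0}(\exp\{-e^t\})=G_\theta(\exp\{-e^{ct-b}\})$. Both $G_{\theta_0}'(0)$ and $G_\theta'(0)$ are positive, so $e^{ct-b}-e^t$ stays bounded as $t\to\infty$. Hence $c=1$, $b=0$ and $G_\theta=G_{\theta_0}$. Dividing the $j$th Taylor coefficient at zero by the first gives $\theta^{j-1}=\theta_0^{j-1}$ whenever $a_j>0$. Thus $|\theta|=|\theta_0|$. If $a_j>0$ for some even $j$, the signs agree. Otherwise $C$ is odd and both values are nonnegative.
\end{proof}

At the upper end of $I$, we say that \emph{condition U} holds if U1 or U2 holds.
\begin{enumerate}
\item[U1 -] For some $m\in\{2,3,\ldots,\infty\}$, $a_j>0$ exactly when $j\le m$, and $a_j^2\ge a_{j-1}a_{j+1}$ for $j\ge2$.
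\item[U2 -] $s<\infty$ and, for some $\gamma\ge0$, $(s-\theta)^\gamma C'(\theta)$ has a finite positive limit as $\theta\uparrow s$.
\end{enumerate}
At the lower end, we say that \emph{condition L} holds if $C$ is odd or if L1 or L2 holds.
\begin{enumerate}
\item[L1 -] $s^*$ is finite and $C'$ is bounded on $(s^*,0)$.
\item[L2 -] $C(\theta)=e^\theta-1$.
\end{enumerate}
Note that L1 is automatic when $C'$ has a zero in $(-s,0)$.

\begin{definition}
For $0<\theta<s$, let $\mu=\mu(\theta)=E(N)$ and $v=v(\theta)={\rm Var}(N)/\mu^2$. The series $C$ is called concentrating if $\liminf_{\theta\uparrow s}v(\theta)=0$.
\end{definition}

Every series with $s=\infty$ is concentrating, because $1/\mu$ is bounded and its derivative with respect to $\log\theta$ is $-v$. Under U1 we define
$$\nu_\theta=m\ \mbox{ if }m<\infty,\qquad \nu_\theta=\mu(\theta)\ \mbox{ if }m=\infty,\qquad V=N/\nu_\theta .$$

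\begin{lemma}\label{counts}
Assume U1 with $m=\infty$. Then $\mu\to\infty$ as $\theta\uparrow s$, and the following statements hold.
\begin{description}
\item[(i)] $P(V\le x)\le x$ for $x>0$, and $P(V>2j)\le2^{-j}$ for $j=1,2,\ldots$.
\item[(ii)] If $4\sqrt v+1/\mu\le1/64$, then $E|V-1|^3\le Kv(\sqrt v+1/\mu)$ and $P(|V-1|>1/8)\le Kv^4$.
\end{description}
\end{lemma}
\begin{proof}Given in the Appendix.\end{proof}

\begin{proposition}\label{ends}
Assume U and L. For $\theta$ near an open end of $I$ there are constants $b_\theta\in\R$ and $\sigma_\theta>0$ such that the densities $q_\theta(z)=\sigma_\theta p_\theta(b_\theta+\sigma_\theta z)$ have the following properties.
\begin{description}
\item[(i)] $q_\theta(z)\le K\exp(-|z|^{1/2}/K)$, with $K$ independent of $\theta$.
\item[(ii)] Every sequence $\theta_n$ tending to that end has a subsequence along which $q_{\theta_n}$ converges to a density $q$, locally uniformly outside a finite set.
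\item[(iii)] If such a limit $q$ is of the type of $p_{\theta_0}$ for some $\theta_0\in I$, then $\theta_0=0$, U1 holds, $q=g$, and, along the subsequence, $\theta_n\to s$ and $v(\theta_n)\to0$.
\end{description}
Under U1 we may take $b_\theta=-\log\nu_\theta$ and $\sigma_\theta=1$ near $s$. Under U2, $C$ is not concentrating.
\end{proposition}
\begin{proof}Given in the Appendix.\end{proof}

Thus the Weibull law is the only member of the model that can reappear at an end of $I$. Note also that a concentrating series that satisfies U must satisfy U1, and so has $d=1$.

\section{Estimation in the EWPS regression model}

A \emph{maximum likelihood estimator} (MLE) over $\omega\subset\Omega$ is any estimator $\widehat\Theta_n\in\omega$ with $\ell(\widehat\Theta_n)\ge\sup_\omega\ell-o_P(1)$. Exact maximizers are included. The corresponding likelihood ratio statistic for the hypothesis $\theta=\theta_0$ is
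$$LR_n=2\Big\{\sup_{\omega}\ell-\sup_{\omega\cap\{\theta=\theta_0\}}\ell\Big\}.$$

We use a local coordinate $\tau_1$ for $\theta$, with score $H_1$, defined by
$$\begin{array}{lll}
\tau_1=\theta-\theta_0,& H_1(t)=\partial\log p_\theta(t)/\partial\theta\,|_{\theta=\theta_0},&\mbox{if }\theta_0\ne0,\\[3pt]
\tau_1=\theta^d,& H_1(t)=(a_{d+1}/a_1)\{(d+1)e^{-dw}-1\},&\mbox{if }\theta_0=0.
\end{array}$$
Let $A=-p'/p$ and $B(t)=1-tA(t)$. The score of the $i$th observation for $\phi$ is the column vector $S_i=(\alpha_0\Lambda'(x_i^\top\beta_0)A(T_i)x_i,\ B(T_i)/\alpha_0)$. Put
\begin{equation}\label{info}
\xi_i=(S_i,H_1(T_i)),\qquad U_n=\sum_{i=1}^n\xi_i,\qquad J_n=\frac1n\sum_{i=1}^nE(\xi_i\xi_i^\top).
\end{equation}
If $\theta_0\ne0$ or $a_2>0$, then $J_n$ is the average Fisher information for $\Theta$. In the remaining case the score for $\theta$ vanishes, and the information for $\Theta$ is singular. The next lemma shows that there is no other source of singularity.

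\begin{lemma}\label{nonsing}
Under D, the eigenvalues of $J_n$ are bounded away from zero and infinity for large $n$, and $(nJ_n)^{-1/2}U_n$ is asymptotically standard normal.
\end{lemma}
\begin{proof}
The function $H_1$ is bounded and not constant. This is clear if $\theta_0=0$. If $\theta_0\ne0$, it differs by a constant from $uC''(\theta_0u)/C'(\theta_0u)$, where $u=e^{-w}$, and this expression vanishes at $u=0$ but not identically. By (\ref{dens}), $A\sim w$ and $B\sim-w\log w$ as $w\to\infty$. Hence $A$, $B$ and $H_1$ are linearly independent, and their Gram matrix under $p$ has a smallest eigenvalue $\eta>0$. For $c=(c_1,c_2,c_3)\in\R^k\times\R\times\R$,
$$c^\top J_nc\ge\eta\Big\{\frac{\alpha_0^2}{n}\sum_{i=1}^n\Lambda'(x_i^\top\beta_0)^2(x_i^\top c_1)^2+\frac{c_2^2}{\alpha_0^2}+c_3^2\Big\}.$$
On bounded sets $|\Lambda'|$ is bounded away from zero and infinity, so D gives the first claim. The $\xi_i$ are independent and centered, with bounded third moments, and Lyapunov's theorem gives the second.
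\end{proof}

We next locate the points of high likelihood. Let ${\cal A}_n=\{\Theta\in\Omega:\ell(\Theta)\ge\ell(\Theta_0)-\sqrt n\}$. In a log-linear model satisfying U1, let $\widetilde\phi$ be obtained from $\phi$ by replacing the intercept $\beta_1$ with $\beta_1-\alpha^{-1}\log\nu_\theta$.

\begin{lemma}\label{locate}
Assume D. With probability one, the following statements hold for all sequences $\Theta_n\in{\cal A}_n$.
\begin{description}
\item[(i)] If $\Theta_n$ stays in a compact subset of $\Omega$, then $\Theta_n\to\Theta_0$.
\item[(ii)] Suppose that the model is log-linear and that U and L hold. Then every subsequence has a further subsequence along which either $\Theta_n\to\Theta_0$, or $\theta_n\to s$, $v(\theta_n)\to0$ and $\widetilde\phi_n\to\phi_0$. The second alternative is possible only if $\theta_0=0$ and $C$ is concentrating.
\end{description}
\end{lemma}
\begin{proof}Given in the Appendix.\end{proof}

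The second alternative calls for a second coordinate and a second score. Under U1, define
$$\begin{array}{lll}
\tau_2=P(N=m-1),& H_2(t)=(1-1/m)e^{w/m}-1,&\mbox{if }m<\infty,\\[3pt]
\tau_2=v(\theta),& H_2(t)=w^2/2-w,&\mbox{if }m=\infty.
\end{array}$$
Fix $\theta_*\in(0,s)$ and numbers $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and put
\begin{eqnarray*}
\omega_{1n}&=&\{\Theta\in\Omega:|\phi-\phi_0|\le\delta_n,\ |\tau_1|\le\delta_n\},\\
\omega_{2n}&=&\{\Theta\in\Omega:\theta\ge\theta_*,\ |\widetilde\phi-\phi_0|\le\delta_n,\ \tau_2\le\delta_n\}.
\end{eqnarray*}
The function $\tau_2$ is positive and continuous on $[\theta_*,s)$. Therefore $\theta\to s$ uniformly on $\omega_{2n}$. If $C$ is concentrating, $\tau_2$ takes every value in $(0,\delta_n]$ for large $n$. Let $\ell_{0n}$ be the supremum of $\ell$ on $\omega_{1n}\cap\{\theta=\theta_0\}$, and write $x^+=\max(x,0)$.

\begin{lemma}\label{expand}
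Assume D.
\begin{description}
\item[(i)] Uniformly on $\omega_{1n}$, with $\Delta=(\phi-\phi_0,\tau_1)$,
\begin{equation}\label{quad}
\ell(\Theta)-\ell(\Theta_0)=\Delta^\top U_n-\frac n2\Delta^\top J_n\Delta+o_P(1+n|\Delta|^2).
\end{equation}
\end{description}
Suppose further that the model is log-linear, $\theta_0=0$, and $C$ is concentrating and satisfies U1.
\begin{description}
\item[(ii)] If $3\le m\le\infty$, then (\ref{quad}) holds uniformly on $\omega_{2n}$, with $\Delta=(\widetilde\phi-\phi_0,\tau_2)$ and with $H_2$ in place of $H_1$ in (\ref{info}).
\item[(iii)] If $m=2$, let $Z_{2n}=2(n\log n)^{-1/2}\sum_iH_2(T_i)$. Then $((nJ_n)^{-1/2}U_n,Z_{2n})$ is asymptotically standard normal, and $2(\sup_{\omega_{2n}}\ell-\ell_{0n})=(Z_{2n}^+)^2+o_P(1)$. An MLE over $\omega_{2n}$ satisfies $\widetilde\phi-\phi_0=O_P(n^{-1/2})$.
\end{description}
\end{lemma}
\begin{proof}Given in the Appendix.\end{proof}

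Our first result holds for every power series and every link.

\begin{proposition}\label{local}
Assume D. Let $\omega$ be any compact neighborhood of $\Theta_0$ relative to $\Omega$, and let $\widehat\Theta_n$ be an MLE over $\omega$. Then $\widehat\Theta_n$ is consistent, and the following statements hold.
\begin{enumerate}
\item If $\theta_0\ne0$ or $d$ is odd, then $(nJ_n)^{1/2}(\widehat\phi_n-\phi_0,\tau_1(\widehat\theta_n))$ is asymptotically standard normal, and $LR_n\toD\chi_1^2$.
\item If $\theta_0=0$ and $d$ is even, then $(nj_n)^{1/2}\,\widehat\theta_n^{\,d}\toD Z^+$ and $LR_n\toD(Z^+)^2$. Here $Z\sim N(0,1)$ and $1/j_n$ is the last diagonal entry of $J_n^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{locate}(i), $\delta_n$ can be chosen so that ${\cal A}_n\cap\omega\subset\omega_{1n}$ with probability tending to one. This proves consistency. Since $\ell(\widehat\Theta_n)\ge\ell(\Theta_0)-o_P(1)$, (\ref{quad}) and Lemma \ref{nonsing} give $\widehat\Delta=O_P(n^{-1/2})$. On this scale the remainder in (\ref{quad}) is $o_P(1)$. The values of $\tau_1$ fill a neighborhood of zero in ${\cal K}=\R$ in case 1, and in ${\cal K}=[0,\infty)$ in case 2. Hence $\widehat\Delta$ is within $o_P(n^{-1/2})$ of the maximizer over $\R^{k+1}\times{\cal K}$ of the strictly concave quadratic in (\ref{quad}). In case 1 this maximizer is $(nJ_n)^{-1}U_n$. In both cases, maximizing the quadratic over $\phi$ and subtracting the result at $\tau_1=0$ leaves
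\begin{equation}\label{profile}
(nj_n)^{1/2}\tau_1Z_{1n}-nj_n\tau_1^2/2,
\end{equation}
where $Z_{1n}$ is the standardized residual of $\sum_iH_1(T_i)$ after projection in $L^2$ on $\sum_iS_i$. As $Z_{1n}\toD N(0,1)$, the remaining claims follow by maximizing (\ref{profile}) over ${\cal K}$.
\end{proof}

Proposition \ref{local} contains Proposition 4.2 of Morais and Ferrari (2014). Indeed, bounded covariates and a positive definite limiting information $J$ imply D, imply that $\theta_0\ne0$ or $d=1$, and give $J_n\to J$. Moreover, an interior maximizer solves the likelihood equations. We now remove the restriction to a compact set. For $c,c'>1/2$, define
$$\kappa(c,c')=\frac1{c+c'-1}-\frac6{\pi^2}\,\frac{\log c}{c-1}\,\frac{\log c'}{c'-1},$$
where $(\log c)/(c-1)$ is read as $1$ at $c=1$. Let
\begin{equation}\label{rho}
\rho_2=0,\qquad \rho_m=\frac{\kappa(2,c)}{\{\kappa(2,2)\kappa(c,c)\}^{1/2}}\quad\mbox{with }c=1-\frac1m,\quad 3\le m\le\infty.
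\end{equation}
We say that $X_n\to x$ \emph{on} events $E_n$ if $P(E_n\cap\{X_n\notin O\})\to0$ for every neighborhood $O$ of $x$.

\begin{proposition}\label{global}
Consider a log-linear model satisfying D, U and L. Let $\widehat\Theta_n$ and $LR_n$ be computed over the whole of $\Omega$. Then $\widehat\Theta_n$ is consistent if and only if $\theta_0\ne0$ or $C$ is not concentrating. More precisely:
\begin{enumerate}
\item Suppose that $\theta_0\ne0$ or $C$ is not concentrating. Almost surely, $\ell$ attains its supremum on $\Omega$ for all large $n$, and the maximizers converge to $\Theta_0$. All conclusions of Proposition \ref{local} hold with $\omega=\Omega$.
\item Suppose that $\theta_0=0$ and $C$ is concentrating. There are events $E_n$ with
$$P(E_n)\to1/4$$
such that $\widehat\Theta_n\to\Theta_0$ on their complements, whereas
$$\widehat\theta_n\to s\quad\mbox{and}\quad\widehat\beta_1-\beta_{01}\to\alpha_0^{-1}\log m\in(0,\infty]\quad\mbox{on }E_n.$$
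The estimators of $\alpha,\beta_2,\ldots,\beta_k$ remain $\sqrt n$-consistent. Furthermore,
\begin{equation}\label{lr}
LR_n\toD\max\{Z_1^2,(Z_2^+)^2\},
\end{equation}
where $(Z_1,Z_2)$ is bivariate normal with standard margins and correlation $\rho_m\in(-1,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}Given in the Appendix.\end{proof}

The probability $1/4$ depends neither on the series nor on the covariates, and the law in (\ref{lr}) depends only on $m$. Because the gain in log-likelihood near $s$ is bounded in probability, a very mild penalty removes the inconsistency.

\begin{proposition}\label{penalty}
Under the assumptions of Proposition \ref{global}, let ${\rm pen}:I\to[0,\infty)$ be continuous, with ${\rm pen}(\theta)\to\infty$ as $\theta\uparrow s$. Let $\check\Theta_n$ maximize $\ell(\Theta)-{\rm pen}(\theta)$ over $\Omega$ up to $o_P(1)$. For every $\Theta_0\in\Omega$, $\check\Theta_n$ is consistent and has the limit law of the estimator in Proposition \ref{local}.
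\end{proposition}
\begin{proof}
Comparison with $\Theta_0$ shows that $P(\check\Theta_n\in{\cal A}_n)\to1$ and that ${\rm pen}(\check\theta_n)\le\sup_\Omega\ell-\ell(\Theta_0)+O_P(1)$. The right side is $O_P(1)$ by Proposition \ref{global} and (\ref{quad}). Thus $\check\theta_n$ stays away from $s$ in probability, and Lemma \ref{locate}(ii) gives $P(\check\Theta_n\in\omega_{1n})\to1$ for a suitable $\delta_n$. The penalty varies by $o(1)$ on $\omega_{1n}$, so $\check\Theta_n$ maximizes $\ell$ there up to $o_P(1)$. The proof of Proposition \ref{local} now applies.
\end{proof}

\section{Application to particular models}

Table \ref{tab1} checks the conditions for the six series considered by Morais and Ferrari (2014). In the logarithmic, geometric and negative binomial models, the unrestricted MLE is consistent and asymptotically normal at every parameter value, with the inverse information as its covariance matrix. In the logarithmic II model it is always consistent, and $\widehat\theta_n$ has rate $n^{-1/4}$ at $\theta_0=0$. In the Poisson and binomial models it is consistent exactly when $\theta_0\ne0$.

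\begin{table}[ht]
\centering\small
\caption{Conditions satisfied by six power series ($m,M\ge2$ are integers).}\label{tab1}
\begin{tabular}{lccccc}
\hline\hline
Model&$C(\theta)$&Upper end&Lower end&$d$&Concentrating\\
\hline
Poisson&$e^\theta-1$&U1, $m=\infty$&L2&1&yes\\
logarithmic&$-\log(1-\theta)$&U2, $\gamma=1$&L1&1&no\\
geometric&$\theta/(1-\theta)$&U2, $\gamma=2$&L1&1&no\\
binomial&$(1+\theta)^m-1$&U1&L1&1&yes\\
negative binomial&$\theta(1-\theta)^{-M}$&U2, $\gamma=M+1$&L1&1&no\\
logarithmic II&$\log\frac{1+\theta}{1-\theta}$&U2, $\gamma=1$&$C$ odd&2&no\\
\hline\hline
\end{tabular}
\end{table}

In the Poisson model $v(\theta)\sim1/\theta$. It follows from (\ref{rate}) in the Appendix that, conditionally on $E_n$, $\widehat\theta_n/\sqrt n$ converges to the law of $(1-6/\pi^2)^{1/2}/Z_2$ given $Z_2>|Z_1|$. Hence about one quarter of large Weibull samples are fitted as series systems with a number of components of order $\sqrt n$.

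Since $|\rho_m|<1$, the limit in (\ref{lr}) satisfies
$$P(\chi_1^2>x)<P\big(\max\{Z_1^2,(Z_2^+)^2\}>x\big)\le\tfrac32P(\chi_1^2>x),\qquad x>0.$$
The $\chi_1^2$ test is therefore asymptotically liberal at every level, and multiplying its $p$-value by $3/2$ gives an asymptotically valid test. Table \ref{tab2} gives numerical values. For their data on coconut fibers, Morais and Ferrari (2014) report $LR_n=17.45$ for the Poisson model. The corrected $p$-value is below $10^{-4}$, so their rejection of the Weibull model stands.

\begin{table}[ht]
\centering\small
\caption{Correlation (\ref{rho}) and limiting size of the nominal $5\%$ test.}\label{tab2}
\begin{tabular}{lccccc}
\hline\hline
$m$&2&3&5&10&$\infty$\\
\hline
$\rho_m$&0&0.297&0.441&0.535&0.618\\
Size&0.074&0.073&0.071&0.070&0.068\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion of larger classes of models}

Morais and Ferrari (2014, Section 7) observed that the geometric and logarithmic models can be defined for all $\theta\in(-\infty,1)$. Our results extend to this range.

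\begin{proposition}\label{larger}
For the log-linear geometric and logarithmic models with $I=(-\infty,1)$, part 1 of Proposition \ref{global} holds at every $\Theta_0$ under D.
\end{proposition}
\begin{proof}Given in the Appendix.\end{proof}

On the other hand, condition U cannot simply be omitted. The following series is not odd and has $a_2>0$. Under D the model is therefore identifiable, and its information is nonsingular at every parameter value.

\begin{proposition}\label{unbounded}
The series $C(\theta)=-\log(1-\theta)+\sum_{j\ge1}j\,\theta^{M_j}$, with $M_j=2^{j^2}$, satisfies L1. In the corresponding log-linear model, $\sup_\Omega\ell=\infty$ for every $n$ and every sample.
\end{proposition}
\begin{proof}Given in the Appendix.\end{proof}

\section{Concluding remarks}

We showed that maximum likelihood over a compact set in an EWPS regression model requires only a condition on the covariates, and we identified the single case in which the information is singular. For log-linear models satisfying U and L, we characterized the consistency of the unrestricted estimator. The exceptional case matters in practice, since it is the null hypothesis in the test of the Weibull model against the Poisson or binomial model. There one may use the limit law (\ref{lr}) for testing and the penalty of Proposition \ref{penalty} for estimation.

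Conditions U and L are sufficient for this characterization, and we do not claim that they are necessary. We have not treated unrestricted maximization under other links, or censored responses.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\pf{Lemma \ref{counts}}

The ratios $a_{j+1}/a_j$ decrease to $1/s$. If $s<\infty$, then $a_js^j$ is nondecreasing and $C(\theta)\to\infty$. If $s=\infty$, then $P(N=j)\le a_j/(a_{j+1}\theta)$. In both cases $P(N=j)\to0$ for each $j$, so $\mu\to\infty$.

By U1, $P(N\ge j)/P(N=j)=\sum_{i\ge0}\theta^ia_{j+i}/a_j$ is nonincreasing in $j$. Hence $j\mapsto P(N\ge j)$ is log-concave. By the symmetric argument, so is $j\mapsto P(N\le j)$.

(i) Log-concavity and $P(N>0)=1$ give $P(N>ij)\le P(N>j)^i$. Thus $\mu\le j\sum_{i\ge0}P(N>ij)\le j/P(N\le j)$, which is the first bound. The second follows from the same inequality and $P(N>\lfloor2\mu\rfloor)\le1/2$.

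(ii) Let $\sigma^2=v\mu^2$ and let $M$ be an integer median of $N$. Then $|M-\mu|\le\sigma$ and $E(N-M)^2\le2\sigma^2$. Put $\delta=\lceil4\sigma\rceil$ and $\eta=4\sigma^2/\delta^2\le1/4$. Chebyshev's inequality gives $P(N\ge M+\delta)/P(N\ge M)\le\eta$, and likewise for the lower tail. By log-concavity, $P(|N-M|\ge j\delta)\le2\eta^j$. Therefore
$$E|N-M|^3\le2\delta\sigma^2+2\delta^3\sum_{j\ge1}(j+1)^3\eta^j\le K\delta\sigma^2.$$
Since $|M-\mu|^3\le\delta\sigma^2$ and $\delta/\mu\le4\sqrt v+1/\mu$, the first bound follows. Next, $j=\lfloor\mu/(16\delta)\rfloor$ is at least $4$, and $\sigma\le\mu/16$. Hence
$$P(|N-\mu|>\mu/8)\le2\eta^j\le2\eta^44^{4-j}\le Kv^4(j+1)^84^{-j}\le Kv^4.$$

\pf{Proposition \ref{ends}}

By (\ref{dens}), a density of the type of $p_{\theta_0}$ is positive almost everywhere, and its right tail is lighter than every exponential. We refer to these two facts as the tail test. Note also that a bound $Ke^{-|z|/K}$ implies (i).

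\medskip\noindent\emph{Upper end under U1.} With the stated constants, $q_\theta(z)=E\,g(z+\log V)$. From $g(t)\le\min(e^t,e^{-t/2})$ we obtain
$$q_\theta(z)\le\min\{e^zE(V),\ e^{-z/2}E(V^{-1/2})\}.$$
If $m<\infty$, then $1/m\le V\le1$ and $V\to1$ in probability, and all three claims follow.

Let $m=\infty$. By Lemma \ref{counts}(i), $E(V^{-1/2})\le2$, $\log V$ is tight, and each positive moment of $V$ is bounded. This proves (i). Along a subsequence, $V$ converges in law and in all positive moments to some $V_\infty>0$ with mean one. As $g$ is bounded and Lipschitz, (ii) holds with $q(z)=E\,g(z+\log V_\infty)$.

If $q$ is of the type of $p_{\theta_0}$, there are $c,c'>0$ with
$$E(e^{-wV_\infty})=G_{\theta_0}(\exp\{-cw^{c'}\}),\qquad w>0.$$
As $w\to0$, one minus the left side is asymptotic to $w$, and one minus the right side to $G_{\theta_0}'(1)cw^{c'}$. Thus $c'=1$. If $\theta_0=0$, then $V_\infty=1$, so $q=g$ and $v\to0$.

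If $\theta_0\ne0$, uniqueness of Laplace transforms of finite signed measures shows that $V_\infty$ is carried by $\{c,2c,\ldots\}$, with masses $a_j\theta_0^j/C(\theta_0)$. The first two masses are nonzero. So, far along the subsequence, each of the intervals $\mu c\,(3/4,5/4)$ and $\mu c\,(7/4,9/4)$ contains an integer of probability at least $1/(K\mu)$. The law of $N$ is unimodal, so all integers between the two intervals have at least this probability. Since $\mu\to\infty$, we obtain $P(5c/4\le V_\infty\le7c/4)>0$, a contradiction.

\medskip\noindent\emph{Upper end under U2.} Rescale $\theta$ so that $s=1$, and put $\varepsilon=1-\theta\le1/2$. Then $C'(x)=c(x)(1-x)^{-\gamma}$, with $c(\cdot)$ positive and continuous on $[0,1]$. Since $1-\theta e^{-w}\ge(\varepsilon+w)/\{2(1+w)\}$,
$$p_\theta(t)=\frac{\theta we^{-w}c(\theta e^{-w})}{C(\theta)(1-\theta e^{-w})^\gamma}\le\frac{Kwe^{-w/2}}{C(\theta)(\varepsilon+w)^\gamma}.$$

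If $\gamma<1$, take $b_\theta=0$ and $\sigma_\theta=1$. Here $C(1)<\infty$, the bound is at most $Kw^{1-\gamma}e^{-w/2}$, and the limit is $p_1$. By Lemma \ref{ident} it is not of the type of any $p_{\theta_0}$.

If $\gamma>1$, then $C(\theta)\sim c(1)\varepsilon^{1-\gamma}/(\gamma-1)$. Take $b_\theta=\log\varepsilon$ and $\sigma_\theta=1$. Then $q_\theta(z)\le Ke^z(1+e^z)^{-\gamma}$, and the limit $(\gamma-1)e^z(1+e^z)^{-\gamma}$ fails the tail test.

If $\gamma=1$, then $C(\theta)\sim c(1)L$, where $L=-\log\varepsilon$. Take $b_\theta=0$ and $\sigma_\theta=L\ge1$. Then
$$q_\theta(z)\le K\exp(-e^{Lz}/2)\,\{1+e^{-L(1+z)}\}^{-1}\le Ke^{-|z|}.$$
Locally uniformly outside $\{-1,0\}$, $q_\theta$ tends to the uniform density on $(-1,0)$, which fails the tail test.

If $v(\theta_n)\to0$ for some $\theta_n\uparrow s$, then $N/\mu\to1$ in probability, and $T+\log\mu$ has limiting density $g=p_0$. By the convergence of types theorem, the limit found above would be of the type of $p_0$. This was excluded in each case, so $C$ is not concentrating.

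\medskip\noindent\emph{Lower end.} If $C$ is odd, this end is not open. Under L1, take $b_\theta=0$ and $\sigma_\theta=1$. The function $C$ has a finite nonzero limit at $s^*$, $p_\theta\le Kg$, and $p_\theta\to p_{s^*}$ locally uniformly. Lemma \ref{ident} excludes the type of any $p_{\theta_0}$.

Under L2, write $\theta=-e^L$ with $L\ge2$. The density of $e^T$ is $g(L-w)/(1-e^{\theta})$. Take $b_\theta=\log L$ and $\sigma_\theta=1/L$. With $y=L(e^{z/L}-1)$,
\begin{equation}\label{lower}
q_\theta(z)=e^{z/L}g(-y)/(1-e^\theta)\le K\exp(z/L-|y|).
\end{equation}
For $z\ge0$ we have $y\ge z$, and for $-L\le z\le0$ we have $|y|\ge|z|/2$. In both cases the exponent is at most $-|z|/2$. For $z<-L$ it is at most $-|z|/L-L/2\le-|2z|^{1/2}$. This proves (i). The locally uniform limit $g(-z)$ fails the tail test.

\pf{Lemma \ref{locate}}

By the strong law, the following hold on an event of probability one. First, $n^{-1}\sum_i\log p(T_i)\to\int p\log p$, which is finite. Second, $n^{-1}\sum_i\{F(x_i,T_i)-EF(x_i,T_i)\}\to0$ for every $F$ in a countable dense set of compactly supported continuous functions. Fix an outcome in this event. The rest of the argument is deterministic, and we pass freely to subsequences.

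We may assume that the empirical distribution of the $x_i$ converges weakly to some $\Pi$. By D, $\int xx^\top d\Pi$ is positive definite. The empirical distribution of the pairs $(x_i,T_i)$ then converges to $\Pi\otimes p$.

We may also assume that $\theta_n$ converges to a point of $I$ or to an open end. In the first case take $b_n=0$, $\sigma_n=1$ and $q_n=p_{\theta_n}$. In the second, take $b_n$, $\sigma_n$ and $q_n=q_{\theta_n}$ from Proposition \ref{ends}. In either case $q_n$ obeys the bound in part (i) of that proposition and converges to a density $q$ as in part (ii). With
$$c_n=\frac{\alpha_n}{\alpha_0\sigma_n},\qquad f_n(x)=\frac{\alpha_n\{\Lambda(x^\top\beta_n)-\Lambda(x^\top\beta_0)\}+b_n}{\sigma_n},$$
the condition $\Theta_n\in{\cal A}_n$ gives
\begin{equation}\label{high}
\liminf_n\frac1n\sum_{i=1}^n\log\{c_nq_n(c_nT_i-f_n(x_i))\}\ge\int p\log p .
\end{equation}

We claim that, along a subsequence, $c_n\to c\in(0,\infty)$ and $f_n$ converges uniformly on bounded sets to a continuous $f$. In case (i) this follows from compactness. In case (ii), $f_n(x_i)=x_i^\top\zeta_n$, where $\zeta_n=\{\alpha_n(\beta_n-\beta_0)+b_ne_1\}/\sigma_n$ and $e_1=(1,0,\ldots,0)^\top$, and we take $f_n(x)=x^\top\zeta_n$. Suppose that $R_n=|(c_n,\zeta_n)|\to\infty$ and $(c_n,\zeta_n)/R_n\to(\bar c,\bar\zeta)$. The variable $\bar c\,t-x^\top\bar\zeta$ is not almost surely zero under $\Pi\otimes p$. Hence, for some $\eta>0$, eventually at least $\eta n$ observations have $|c_nT_i-x_i^\top\zeta_n|>\eta R_n$. The average in (\ref{high}) is then at most $\log(KR_n)-\eta(\eta R_n)^{1/2}/K$, which tends to $-\infty$. So $R_n$ is bounded. The average is also at most $\log(Kc_n)$, so $c_n$ stays away from zero. This proves the claim.

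The summands in (\ref{high}) are uniformly bounded above. Under $\Pi\otimes p$, the point $ct-f(x)$ almost surely avoids the finite exceptional set for the convergence of $q_n$. Skorokhod's representation and Fatou's lemma therefore give
$$\int\!\!\int\log\frac{c\,q(ct-f(x))}{p(t)}\,p(t)\,dt\,d\Pi(x)\ge0.$$
The inner integral is minus a Kullback--Leibler divergence. Thus, for $\Pi$-almost every $x$, $p(t)=cq(ct-f(x))$ almost everywhere.

If $\theta_n$ converges in $I$, Lemma \ref{ident} shows that its limit is $\theta_0$. Otherwise Proposition \ref{ends}(iii) gives $\theta_0=0$, $\theta_n\to s$ and $v(\theta_n)\to0$, with $b_n=-\log\nu_{\theta_n}$. In both cases $q=p$ and $\sigma_n=1$. By Lemma \ref{ident}, $c=1$ and $f=0$ $\Pi$-almost everywhere. Hence $\alpha_n\to\alpha_0$. Because $\int xx^\top d\Pi$ is positive definite and $\Lambda$ is injective, we get $\beta_n\to\beta_0$ in case (i) and $\zeta_n\to0$ in case (ii). These are the stated conclusions.

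\pf{Lemma \ref{expand}}

\noindent\emph{Step 1: a general expansion.} Consider densities $f_\theta=pe^{r_\theta}$ and a real coordinate $\tau=\tau(\theta)$. Primes on $r_\theta$ denote derivatives in $t$. Suppose that the following hold for small $|\tau|$, with all limits taken as $\tau\to0$.
\begin{enumerate}
\item[R1 -] $|r_\theta'|+|r_\theta''|\le K(1+w)^2$, and $r_\theta',r_\theta''\to0$ locally uniformly in $t$.
\item[R2 -] $|r_\theta|+|r_\theta'|\le K|\tau|e^{2w/5}$, and $r_\theta/\tau\to H$ and $r_\theta'/\tau\to H'$ pointwise.
\item[R3 -] $\int_{\{r_\theta>1\}}f_\theta=o(\tau^2)$.
\end{enumerate}
We show that $\ell(\phi,f_\theta)=\sum_i\log\{\alpha f_\theta(T_i(\phi))\}$ satisfies (\ref{quad}) with score $H$. All remainders below are uniform over $|\phi-\phi_0|\le\delta_n$ and $|\tau|\le\delta_n$. Write $\Delta_\phi=\phi-\phi_0$, and let $z_i=(-\alpha_0\Lambda'(x_i^\top\beta_0)x_i,T_i/\alpha_0)$ be the gradient of $T_i(\phi)$ at $\phi_0$.

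Near $\phi_0$, the first two derivatives of $T_i(\phi)$ are bounded by $K(1+|T_i|)$, and $e^{T_i(\phi)}\le K(1+e^{2T_i})$. The first two derivatives of $\log p$ are $O(1+w)$. By R1, the Hessian in $\phi$ of the $i$th term of $\ell(\phi,f_\theta)$ is thus dominated by a fixed integrable function of $T_i$. For fixed $T_i$, it converges to its value at $(\phi_0,p)$ as $\delta_n\to0$, uniformly over bounded $x_i$. Dominated convergence, the law of large numbers and the information identity yield
\begin{equation}\label{taylor}
\begin{split}
\ell(\phi,f_\theta)-\ell(\phi_0,p)={}&\Delta_\phi^\top\sum_iS_i-\frac12\Delta_\phi^\top\sum_iE(S_iS_i^\top)\Delta_\phi\\
&+\sum_ir_\theta(T_i)+\Delta_\phi^\top\sum_ir_\theta'(T_i)z_i+o_P(n|\Delta_\phi|^2).
\end{split}
\end{equation}
Only R1 has been used so far.

Integration by parts gives $E\{H'(T_i)z_i\}=-E\{H(T_i)S_i\}$. By R2, dominated convergence and the law of large numbers,
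\begin{equation}\label{cross}
\sum_ir_\theta'(T_i)z_i=-\tau\sum_iE\{H(T_i)S_i\}+o_P(n|\tau|).
\end{equation}

Next, $E(e^{r_\theta})=1$ under $p$, so $-E(r_\theta)=E(e^{r_\theta}-1-r_\theta)$. The set $\{r_\theta>1\}$ contributes $o(\tau^2)$ by R3. On its complement the integrand lies between $0$ and $r_\theta^2\le K\tau^2e^{4w/5}$. Since $p\le Kg$, dominated convergence gives
\begin{equation}\label{mean}
E(r_\theta)=-\tau^2E(H^2)/2+o(\tau^2).
\end{equation}
In particular, $E(H)=0$.

Finally, let $e_\theta=r_\theta/\tau-H$, and let $F$ and $F_n$ be the true and empirical distribution functions of the $T_i$. Then
$$n^{-1/2}\sum_i\{e_\theta(T_i)-Ee_\theta(T_i)\}=-\int e_\theta'\,\sqrt n\,(F_n-F)\,dt.$$
The expected supremum of the absolute value of this quantity is at most
$$\int\sup_{0<|\tau|\le\delta_n}|e_\theta'|\,\{F(1-F)\}^{1/2}dt.$$
This tends to zero by R2 and dominated convergence, because $F(1-F)\le K\min(w,e^{-w})$. Together with (\ref{mean}), we obtain
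$$\sum_ir_\theta(T_i)=\tau\sum_iH(T_i)-n\tau^2E(H^2)/2+o_P(\sqrt n|\tau|+n\tau^2).$$
Substituting this and (\ref{cross}) into (\ref{taylor}) gives (\ref{quad}).

\medskip\noindent\emph{Step 2: part (i).} Take $f_\theta=p_\theta$, so that $r_\theta=\log G_\theta'(u)-\log G_{\theta_0}'(u)$ with $u=e^{-w}$. Near $\theta=0$,
$$G_\theta'(u)=\frac{a_1+(d+1)a_{d+1}\theta^du^d+O(\theta^{d+1})}{a_1+a_{d+1}\theta^d+O(\theta^{d+1})}.$$
Hence, whether or not $\theta_0=0$, the quotient $r_\theta/\tau_1$ is analytic in $(\theta,u)$ near $\{\theta_0\}\times[0,1]$ and equals $H_1$ at $\theta_0$. The first two derivatives of $u$ in $t$ are bounded. So $r_\theta$, $r_\theta'$ and $r_\theta''$ are $O(|\tau_1|)$ uniformly in $t$, and R1--R3 hold.

For the remaining parts, $p=g$ and we take $f_\theta(t)=E\,g(t+\log V)$. Then $\ell(\Theta)=\ell(\widetilde\phi,f_\theta)$, and
$$r_\theta(t)=\log R(w),\qquad R(w)=E\{Ve^{-(V-1)w}\}.$$
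Under $f_\theta$, the variable $w$ is exponential with rate $V$, conditionally on $V$. Primes on $R$ and $\log R$ denote derivatives in $w$. Thus $r_\theta'=w(\log R)'$ and $r_\theta''=r_\theta'+w^2(\log R)''$.

\medskip\noindent\emph{Step 3: part (ii) for $m=\infty$.} Let $X=V-1$. Then $E(X)=0$ and $E(VX)=E(X^2)=v$. As $v\to0$ we have $\theta\to s$, so $E|X|^3=o(v)$ by Lemma \ref{counts}. Expand $Ve^{-(V-1)w}$ and its first two derivatives in $w$ about $V=1$. Their third derivatives in $V$ are bounded for $V\ge0$ and $w$ in a compact subset of $(0,\infty)$. Therefore
$$R(w)=1+v(w^2/2-w)+o(v),$$
locally uniformly and together with two derivatives. This gives the limits in R1 and R2.

For the bounds, note that $(\log R)'=1-E_w(V)$ and $(\log R)''={\rm Var}_w(V)$, where the subscript indicates the law of $V$ reweighted by $Ve^{-Vw}$. Reweighting by a decreasing function does not increase the mean of an increasing function, so $E_w(V^j)\le E(V^{j+1})$. By Lemma \ref{counts}(i), both derivatives of $\log R$ are bounded, and R1 follows.

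Jensen's inequality for the law reweighted by $V$ gives $R(w)\ge e^{-vw}$. Moreover, $R'(w)=-v-E\{VX(e^{-Xw}-1)\}$. Splitting the expectation at $X=-1/8$ and using Lemma \ref{counts}(ii), we find, for small $v$,
$$|R'(w)|\le v+we^{w/8}E(VX^2)+we^wP(X<-1/8)\le v+2vwe^{w/8}+Kv^4we^w.$$
If $e^w\le v^{-3}$ and $v\le1/5$, it follows that $|(\log R)'|\le Kv(1+w)e^{w/3}$. If $e^w>v^{-3}$, the same bound holds because $(\log R)'$ is bounded and $ve^{w/3}>1$. As $R(0)=1$, integration gives R2.

By R2, $r_\theta>1$ implies $e^{-w}<(Kv)^{5/2}$. Under $f_\theta$ this has probability at most $P(V<7/8)+(Kv)^{35/16}=o(v^2)$, which is R3.

\medskip\noindent\emph{Step 4: part (ii) for finite $m$.} Put $\varepsilon=1/\theta$ and $y=\varepsilon e^{w/m}$. Then $\tau_2\sim\varepsilon a_{m-1}/a_m$, and
$$R(w)=\frac{Q_1(y)}{Q_0(\varepsilon)},\qquad Q_1(y)=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)a_{m-j}y^j,\qquad Q_0(\varepsilon)=\sum_{j=0}^{m-1}a_{m-j}\varepsilon^j.$$
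The derivatives $(\log R)'=yQ_1'(y)/\{mQ_1(y)\}$ and $(\log R)''$ are rational functions of $y$ that are bounded on $[0,\infty)$ and vanish at zero. They are therefore $O(\min(1,y))$, and $|\log R|\le Ky$. This proves R1 for $m\ge2$ and the bound in R2 for $m\ge3$. The linear terms of $Q_1$ and $Q_0$ give the limits in R2, with $H=H_2$. Finally, $r_\theta>1$ implies $e^{-w/m}<K\varepsilon$. Under $f_\theta$ this has probability at most $\sum_jP(N=m-j)(K\varepsilon)^{m-j}=O(\varepsilon^m)$, which gives R3 for $m\ge3$.

\medskip\noindent\emph{Step 5: part (iii).} Now $R=1+\tau_2H_2$. The variables $X_i=H_2(T_i)\ge-1/2$ have mean zero, and $P(X_i>x)=(2x+2)^{-2}$. Thus $E(X_i^2;X_i\le x)\sim(\log x)/2$. Put $\varsigma_n=(n\log n)^{1/2}/2$ and $t_n=n^{1/2}(\log n)^{1/4}=o(\varsigma_n)$. Then
$$nP(X_1>t_n)\to0,\qquad nE(X_1;X_1>t_n)=o(\varsigma_n),\qquad nE(X_1^2;X_1\le t_n)\sim\varsigma_n^2.$$
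Truncation at $t_n$ and Chebyshev's inequality give $\max_i|X_i|=o_P(\varsigma_n)$ and $\sum_iX_i^2/\varsigma_n^2\to1$ in probability. Since $E|X_i\xi_i|$ is bounded, the covariance of $n^{-1/2}U_n$ with the truncated version of $Z_{2n}=\sum_iX_i/\varsigma_n$ is $O(\sqrt n/\varsigma_n)=o(1)$. The Lindeberg theorem gives the joint normal limit.

Let $\psi(x)=x-\log(1+x)\ge0$ and $\Psi_n(\tau)=\sum_i\psi(\tau X_i)$. Then $\sum_ir_\theta(T_i)=\tau_2\sum_iX_i-\Psi_n(\tau_2)$. The ratio $\psi(x)/x^2$ decreases on $(0,\infty)$. Hence, for fixed $\delta>0$ and all $0<\tau\le\delta$,
$$\frac{\Psi_n(\tau)}{n\tau^2}\ge\frac1n\sum_i\frac{\psi(\delta X_i^+)}{\delta^2}\longrightarrow\frac{E\psi(\delta X_1^+)}{\delta^2}\quad\mbox{almost surely}.$$
The limit tends to $E(X_1^+)^2/2=\infty$ as $\delta\downarrow0$. So $n\tau^2=o_P(\Psi_n(\tau))$ uniformly for $0<\tau\le\delta_n$.

Equation (\ref{taylor}) is valid because R1 holds. As $|r_\theta'|\le K\tau_2we^{w/2}$, its cross term is $O_P(n\tau_2|\Delta_\phi|)=o_P(n|\Delta_\phi|^2+\Psi_n(\tau_2))$, where now $\Delta_\phi=\widetilde\phi-\phi_0$. Fix $\eta\in(0,1)$. With probability tending to one, throughout $\omega_{2n}$, the difference $\ell(\Theta)-\ell(\Theta_0)$ lies between the values at $c=1+\eta$ and $c=1-\eta$ of
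$$\Big\{\Delta_\phi^\top\sum_iS_i-\frac c2\Delta_\phi^\top\sum_iE(S_iS_i^\top)\Delta_\phi\Big\}+\Big\{\tau_2\sum_iX_i-c\Psi_n(\tau_2)\Big\}.$$
By part (i), the supremum of the first bracket is $\{\ell_{0n}-\ell(\Theta_0)\}/c+o_P(1)$. With $\tau_2=x/\varsigma_n$, the second bracket is concave in $x$ and equals $xZ_{2n}-cx^2/2+o_P(1)$ uniformly for bounded $x$. Since $\varsigma_n\delta_n\to\infty$, its supremum is $(Z_{2n}^+)^2/(2c)+o_P(1)$. Letting $\eta\downarrow0$ gives the stated formula. The upper bound with $\eta=1/2$ also shows that an MLE over $\omega_{2n}$ has $\Delta_\phi=O_P(n^{-1/2})$.

\pf{Proposition \ref{global}}

In case 1, Lemma \ref{locate}(ii) shows that ${\cal A}_n$ shrinks almost surely to $\Theta_0$. It is eventually contained in any given compact neighborhood of $\Theta_0$, on which $\ell$ is continuous. This gives existence and almost sure convergence of the maximizers, and Proposition \ref{local} gives the rest.

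In case 2, U1 holds and $d=1$. By Lemma \ref{locate}(ii), we can choose $\delta_n$ so that ${\cal A}_n\subset\omega_{1n}\cup\omega_{2n}$ with probability tending to one. The two sets are disjoint for large $n$. Let $E_n=\{\widehat\Theta_n\in\omega_{2n}\}$.

The functions $A$, $B$, $H_1$ and $H_2$ have four different orders of magnitude as $w\to\infty$, so they are linearly independent. For $m\ge3$, $H_2$ has finite variance, and the eigenvalue bounds of Lemma \ref{nonsing} also hold with $H_2$ in place of $H_1$. In that case let $Z_{2n}$ be the standardized residual of $\sum_iH_2(T_i)$ after projection on $\sum_iS_i$. The argument leading to (\ref{profile}), or Lemma \ref{expand}(iii) when $m=2$, gives
\begin{equation}\label{two}
2\Big(\sup_{\omega_{1n}}\ell-\ell_{0n}\Big)=Z_{1n}^2+o_P(1),\qquad 2\Big(\sup_{\omega_{2n}}\ell-\ell_{0n}\Big)=(Z_{2n}^+)^2+o_P(1).
\end{equation}
It also shows that the estimate of $\phi$ off $E_n$, and that of $\widetilde\phi$ on $E_n$, is within $O_P(n^{-1/2})$ of $\phi_0$. On $\omega_{2n}$ we have $\theta\to s$ and $\nu_\theta\to m$ uniformly. This proves the statements about the coordinates of $\widehat\Theta_n$.

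It remains to find the joint limit of $(Z_{1n},Z_{2n})$. For $m=2$ it is given by Lemma \ref{expand}(iii), so let $m\ge3$. Let $H_j^\perp$ be the residual of $H_j$ after projection on $A$ and $B$ in $L^2(g)$. The sum $\sum_iH_j^\perp(T_i)$ is orthogonal to $\sum_iS_i$. Because the model has an intercept, it differs from $\sum_iH_j(T_i)$ by a linear function of $\sum_iS_i$. Therefore
$$Z_{jn}=\frac{\sum_iH_j^\perp(T_i)}{\sqrt n\,\|H_j^\perp\|},\qquad j=1,2.$$
Hence $(Z_{1n},Z_{2n})$ has a bivariate normal limit $(Z_1,Z_2)$. Its correlation is that of $H_1^\perp$ and $H_2^\perp$, and lies in $(-1,1)$ by linear independence. Maximizing the quadratic on $\omega_{2n}$ also gives
\begin{equation}\label{rate}
\sqrt n\,\|H_2^\perp\|\,\tau_2(\widehat\theta_n)=Z_{2n}^+ +o_P(1)\quad\mbox{on }E_n.
\end{equation}

To compute the correlation, note that $w$ is standard exponential under $g$ and that $A=w-1$. Put $B^*=-B-\Gamma'(2)A$. For the centered functions $F(t)$ used here, integration by parts gives $E(FA)=E(F')$ and $E(FB^*)=E[\{t-\Gamma'(2)\}F']$. In particular, $E(A^2)=1$, $E(AB^*)=0$ and $E(B^{*2})=\pi^2/6$. For $F_c=ce^{-(c-1)w}-1$, with $c,c'>1/2$,
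$$E(F_cF_{c'})=\frac{(c-1)(c'-1)}{c+c'-1},\qquad E(F_cA)=-\frac{c-1}c,\qquad E(F_cB^*)=\frac{(c-1)\log c}c.$$
Subtracting the two projections, we obtain
$$E(F_c^\perp F_{c'}^\perp)=\frac{(c-1)^2(c'-1)^2}{cc'}\,\kappa(c,c').$$
Since $H_1=(a_2/a_1)F_2$ and $H_2=F_{1-1/m}$, this gives (\ref{rho}) for finite $m$. For $m=\infty$ we have $E(H_2^2)=2$, $E(H_2A)=E(H_2B^*)=1$ and $E(H_2F_2)=-1/4$. Thus $\|H_2^\perp\|^2=1-6/\pi^2=\kappa(1,1)$ and $E(H_2^\perp F_2^\perp)=\kappa(2,1)/2$. As $\|F_2^\perp\|^2=\kappa(2,2)/4$, (\ref{rho}) follows again.

Now (\ref{two}) implies (\ref{lr}). Because $P(Z_1^2=(Z_2^+)^2)=0$, it also shows that $E_n$ differs from $\{Z_{2n}>|Z_{1n}|\}$ by an event of vanishing probability. The variables $Z_2-Z_1$ and $Z_2+Z_1$ are jointly normal, centered, nondegenerate and uncorrelated. Hence
$$P(E_n)\to P(Z_2-Z_1>0,\ Z_2+Z_1>0)=1/4.$$

\pf{Proposition \ref{larger}}

For both series, $G_\theta'(u)$ remains positive and analytic near $(-\infty,1)\times[0,1]$. Convergence of the power series at $\theta_0$ was used only in the treatment of U1 in Proposition \ref{ends}, and here we use U2 instead. It therefore suffices to prove that proposition at the new lower end. Write $\theta=-e^L$, with $L\ge2$.

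In the geometric model, $e^T$ has density $(1+e^{-L})f(w-L)$, where $f(y)=e^{-y}(1+e^{-y})^{-2}\le e^{-|y|}$. The argument for (\ref{lower}) applies with $f(y)$ in place of $g(-y)$, and the limit is $f$.

In the logarithmic model, take $b_\theta=\log L$ and $\sigma_\theta=1$. Then
$$q_\theta(z)=\frac{L}{\log(1+e^L)}\,\frac{e^z}{1+\exp\{L(e^z-1)\}}\le e^z\min\{1,\exp(1-e^z)\}.$$
Locally uniformly outside zero, this tends to the density equal to $e^z$ for $z<0$ and to $0$ for $z>0$. Both limits fail the tail test.

\pf{Proposition \ref{unbounded}}

Here $s=1$. The $M_j$ are even, so $C'(\theta)\to-\infty$ as $\theta\downarrow-1$. Thus $s^*>-1$ and L1 holds. Let $\theta_j=1-M_j^{-2}$. Then
$$C(\theta_j)\le2\log M_j+\sum_{i\le2j}i+\sum_{i>2j}i\exp(-2^{i^2/2})\le Kj^2.$$
By (\ref{dens}),
$$C(\theta_j)\,p_{\theta_j}(t)\ge\frac{\theta_jwe^{-w}}{1-\theta_je^{-w}}+j\theta_j^{M_j}M_jwe^{-M_jw}.$$
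The first term is at least $3/(8e)$ for $M_j^{-2}\le w\le1$. The second is at least $j/(2e)$ at $w=1/M_j$. Hence $p_{\theta_j}\ge1/(Kj^2)$ on $[-2\log M_j,0]$, and $p_{\theta_j}(-\log M_j)\ge1/(Kj)$.

Given a sample, let $R=1+\max_i|\log Y_i-\log Y_1|$. Take $\theta=\theta_j$, $\alpha=(\log M_j)/R$ and $\beta=(R+\log Y_1)e_1$. Then $T_1(\phi)=-\log M_j$, and every $T_i(\phi)$ lies in $[-2\log M_j,0]$. Consequently,
$$\ell(\Theta)\ge n\log\frac{j^2\log2}{R}-(n-1)\log(Kj^2)-\log(Kj).$$
The right side equals $\log j$ plus a quantity that does not depend on $j$, so it tends to infinity with $j$.

\begin{thebibliography}{30}
\bibitem{bs} Barreto-Souza, W., Simas, A. B., 2013. The exp-$G$ family of probability distributions. \emph{Brazilian Journal of Probability and Statistics}, 27, 84-109.
\bibitem{bmx} Battey, H., McCullagh, P., Xiang, D., 2024. Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.
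\bibitem{ci} Cheng, R. C. H., Iles, T. C., 1990. Embedded models in three-parameter distributions and their estimation. \emph{Journal of the Royal Statistical Society B}, 52, 135-149.
\bibitem{ch} Chernoff, H., 1954. On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25, 573-578.
\bibitem{dr} Drton, M., 2009. Likelihood ratio tests and singularities. \emph{Annals of Statistics}, 37, 979-1012.
\bibitem{hs} Heckman, J., Singer, B., 1984. The identifiability of the proportional hazard model. \emph{Review of Economic Studies}, 51, 231-241.
\bibitem{kw} Kiefer, J., Wolfowitz, J., 1956. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics}, 27, 887-906.
\bibitem{ku} Kus, C., 2007. A new lifetime distribution. \emph{Computational Statistics and Data Analysis}, 51, 4497-4509.
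\bibitem{la} Lancaster, T., 1985. Generalised residuals and heterogeneous duration models: with applications to the Weibull model. \emph{Journal of Econometrics}, 28, 155-169.
\bibitem{mo} Marshall, A. W., Olkin, I., 1997. A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641-652.
\bibitem{mb} Morais, A. L., Barreto-Souza, W., 2011. A compound class of Weibull and power series distributions. \emph{Computational Statistics and Data Analysis}, 55, 1410-1425.
\bibitem{mf} Morais, A. L., Ferrari, S. L. P., 2014. A class of regression models for parallel and series systems with a random number of components. arXiv:1405.7746.
\bibitem{ro} Rotnitzky, A., Cox, D. R., Bottai, M., Robins, J., 2000. Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6, 243-284.
\bibitem{sl} Self, S. G., Liang, K.-Y., 1987. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{Journal of the American Statistical Association}, 82, 605-610.
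\bibitem{si} Silva, R. B., Bourguignon, M., Dias, C. R. B., Cordeiro, G. M., 2013. The compound class of extended Weibull power series distributions. \emph{Computational Statistics and Data Analysis}, 58, 352-367.
\bibitem{wa} Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20, 595-601.
\end{thebibliography}
\end{document}
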